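# Model-Agnostic Feature Selection with Model-X Power and No Model for X

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-X methods turn any black-box predictor into a feature selection procedure with finite-sample error control, but they require the joint distribution of the features. Efficient high-dimensional methods that avoid this requirement rely on fast estimation rates, which are necessary in the worst case. We show that this obstruction is confined to a small exceptional set of signals. Suppose the regression function is a sum of independent random effects, with an unknown number of each of several known types. We introduce LOCO-PAD, a wrapper that controls the familywise error rate and the false discovery rate in finite samples, for every design matrix and every base learner. If the learner is consistent, at any rate, LOCO-PAD reaches the selection threshold of an oracle that knows both the feature distribution and the regression function, including the constant. For linear models with randomly placed, slightly perturbed coefficients, this gives a polynomial-time procedure that works up to nearly linear sparsity, with no restricted eigenvalue or sparse precision condition. A lower bound quantifies the power that any method must give up to shrink the exceptional set.

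## 1 Introduction

An ideal feature selection procedure would accept any prediction algorithm, control false discoveries, and assume nothing about how the features depend on each other. Liu and Zheng (2026) move toward this goal with LAMPS, which samples minipatches according to leave-one-covariate-out (LOCO) importance. Their main recovery theorem requires independent features and a training error below the importance of the weakest signal. They identify false discovery rate (FDR) control from LOCO scores as a difficult problem, and note that knockoffs achieve FDR control only with access to the feature distribution.

Two results suggest that the ideal is out of reach. Shah and Peters (2020) prove that no conditional independence test is both universally valid and powerful. A barrier remains even in linear models with $N$ observations, $M$ features and $s$ signals. With unknown covariance, uniformly valid confidence intervals for one coefficient have minimax length of order $N^{-1/2}+s\log M/N$ (Cai and Guo, 2017). Efficient inference therefore stops near $s=\sqrt N$, whereas with known covariance it extends to nearly linear sparsity (Javanmard and Montanari, 2018).

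Both lower bounds use signals that are aligned with the dependence among the features. We show that, for signals without such alignment, the feature distribution need be neither known nor estimable.

### 1.1 LOCO Importance and the Oracle Benchmark

Let $Y=f(X)+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2)$, and let $X^{(\setminus j)}$ denote all features except $X^{(j)}$. For a function $w$, define
$$
\zeta_w=w(X)-\mathbb E[w(X)\mid X^{(\setminus j)}],\qquad \Delta(w)=\mathbb E\zeta_w^2 .
$$
The population LOCO importance of feature $j$ is $\Delta_j=\Delta(f)$. An oracle that knows $f$ and the feature distribution can project $Y-\mathbb E[Y\mid X^{(\setminus j)}]$ onto $\zeta_f$. This gives a $z$-statistic with mean close to $\sqrt{N\Delta_j}/\sigma$. With a Bonferroni correction, the oracle recovers the signal set $S$ when
$$
\sqrt{N\Delta_j}\ \ge\ (1+\epsilon)\,\sigma\left(\sqrt{2\log M}+\sqrt{2\log |S|}\right) \tag{1}
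$$
for all $j\in S$. This threshold cannot be improved even for orthogonal designs (Butucea et al., 2018).

### 1.2 From Worst-Case to Generic Signals

In one of their simulation settings, Liu and Zheng permute the feature indices at random and draw the coefficients from a continuous law. We take randomness of this kind as our assumption, in place of any assumption on the features, and use it in two ways.

- **Padding.** We add a random number of synthetic signals to the response. The law of the padded response is then dominated by a known law, although the law of the real signal is unknown. We can therefore simulate the errors of the black-box learner.
- **Adjusting for simulated errors.** We control for an adaptively chosen set of simulated error vectors when testing feature $j$. This removes nearly all the bias caused by the real error. It costs almost no power, because LOCO errors do not involve the held-out values of feature $j$.

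**Contribution and organization.** Section 2 presents the method, and Section 3 gives the following results.

- Theorem 1 proves finite-sample control of the familywise error rate (FWER) and the FDR, for every design and every learner.
- Theorem 2 and Corollary 1 show that consistent prediction suffices to reach (1). To our knowledge, no earlier black-box procedure has both properties without knowledge of the feature distribution.
- Theorem 3 gives a polynomial-time result for linear models with $\ell_1$ norm up to $\sqrt N/\log^5M$. For coefficient vectors of unit Euclidean norm, this allows $s=N/\log^{10}M$.
- Theorem 4 shows that the exceptional set of signals cannot be removed.

All proofs are in the Appendix, and Appendix A discusses further related work.

## 2 Proposed Method: LOCO with Padding (LOCO-PAD)

We observe $Y_i=f(X_i)+\varepsilon_i$ for $i=1,\dots,N$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the design. The noise level is unknown, with $0<\sigma\le\bar\sigma$ for a known $\bar\sigma$.

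An *effect* is a pair $(A,\varphi)$, where $A\subseteq[M]$ and $\varphi$ is a function of the features in $A$. For a finite multiset $\mathcal E$ of effects, $f_{\mathcal E}$ is the sum of its functions, and $f_{\mathcal E,\setminus j}$ is the sum of those with $j\notin A$.

A *type* is a distribution on effects that we can sample. Examples are a linear term at a random position, a Gaussian process of a random feature, and a random interaction of any order. We fix types $\Pi_1,\dots,\Pi_D$ and budgets $\lambda_1,\dots,\lambda_D>0$.

**Assumption 1 (Generic signal).** We have $f=f_{\mathcal E}$, where $\mathcal E$ consists of $s_l$ draws from $\Pi_l$ for each $l$. The draws are independent of each other, of the design and of the noise. The counts $s_l$ are unknown and satisfy $\sum_l s_l/\lambda_l\le1$.

Random counts are covered by conditioning. Section 3.3 shows that one fixed list of polylogarithmically many types handles essentially arbitrary linear coefficients. Let $S$ be the set of features that occur in $\mathcal E$, and write $f_j=f-f_{\mathcal E,\setminus j}$.

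We train on the first $n$ rows and hold out the other $N_0=N-n$. The base learner is any procedure, possibly randomized, that returns a predictor $\mu$ and LOCO predictors $\mu_{\setminus1},\dots,\mu_{\setminus M}$, where $\mu_{\setminus j}$ is a function of $x^{(\setminus j)}$ only. These can come from refitting (Lei et al., 2018), from deleting fitted terms, or from one minipatch ensemble (Gan et al., 2026).

We identify a function with its vector of values on the held-out rows. The Euclidean norm on $\mathbb R^{N_0}$ is $\|\cdot\|$, the orthogonal projection onto $V$ is $P_V$, and $P_V^\perp=I-P_V$. Each feature has a *probe space* $\mathcal W_j$ of functions, of dimension $d<N_0$, which describes the effects we hope to detect. It may be the span of $x^{(j)}$ or of a spline basis.

The method has three modules.

- **Synthetic responses.** Draw independent geometric counts $t_l$ with $\mathbb P(t_l\ge k)=\exp(-k/\lambda_l)$ for integers $k\ge0$. Let $\mathcal G$ consist of $t_l$ independent draws from each $\Pi_l$. Draw $v$ from the exponential law with mean $\bar\sigma^2$. A synthetic response equals $f_{\mathcal G}(X_i)$ plus i.i.d. $\mathcal N(0,v)$ noise on the training rows.
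- **Adaptive controls.** The learner's errors on synthetic responses are known exactly. We retain an error as a control whenever it would have biased the current test.
- **Padded LOCO test.** We add a fresh synthetic response to the real one and train the learner. We then measure how much the probe adds to the controls in explaining the held-out residual.

**Algorithm 1 (LOCO-PAD).** Given $\rho>0$ and $\alpha,\delta\in(0,1)$, set $K_0=\lceil15/\delta\rceil$ and $K=MNK_0$.

1. For $k=1,\dots,K$, train on an independent synthetic response and record
$$e_{0,k}=f_{\mathcal G}-\mu,\qquad e_{j,k}=f_{\mathcal G,\setminus j}-\mu_{\setminus j}\quad(j\in[M]).$$
Let $\hat E=\max_{k\le K_0}\|e_{0,k}\|$.
2. Draw $K'$ uniformly from $\{0,\dots,K-1\}$. For each $j$, start with $V_j=\{0\}$ and maintain $U_j=P_{V_j}^\perp\mathcal W_j$. For $k=1,\dots,K'$, replace $V_j$ by $V_j+\mathrm{span}(e_{j,k})$ if
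$$\|P_{U_j}e_{j,k}\|>\rho\|e_{j,k}\|.$$
3. Draw a new synthetic response, with effects $\mathcal G$. Add it to $Y$ on the training rows and train. On the held-out rows, compute
$$R_0=Y+f_{\mathcal G}-\mu,\qquad R_j=Y+f_{\mathcal G,\setminus j}-\mu_{\setminus j}.$$
4. With $d_j=\dim U_j$, let
$$T_j=\|P_{U_j}R_j\|-\rho\big(\hat E+\|R_j-R_0\|\big),\qquad \hat\sigma_j^2=\frac{\|P_{U_j}^\perp R_0\|^2}{N_0-d_j}.$$
Let $p_j$ be the upper tail probability of the $F_{d_j,N_0-d_j}$ law at $(T_j)_+^2/(d_j\hat\sigma_j^2)$. If $d_j=0$, set $p_j=1$.

**Output:** the set $\hat S=\{j:p_j\le\alpha/M\}$, and the set $\hat S_{\rm BY}$ given by the Benjamini–Yekutieli procedure at level $\alpha$.

The unobserved errors in step 3 are
$$e_0=f+f_{\mathcal G}-\mu,\qquad e_j=f_{\mathcal E,\setminus j}+f_{\mathcal G,\setminus j}-\mu_{\setminus j}.$$
Writing $\varepsilon$ for the held-out noise, we have
$$
R_0=e_0+\varepsilon,\qquad R_j=f_j+e_j+\varepsilon. \tag{2}
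$$

### 2.1 Hyperparameter choices

The learner, the probes, $n$ and $\rho$ affect only power. Our theory takes $n=o(N)$ and $\rho^2$ of order $\log K/N$. The budgets $\lambda_l=s$ cover all signals with at most $s$ effects, and padding then adds at most $sD$ effects on average. The learner is called $K+1$ times.

A feature can also have several probe spaces, for instance one for each tuple in which it might interact. Each pair of a feature and a probe is then tested separately. The FWER and power statements hold with $M$ replaced by the number of pairs.

## 3 Theoretical Guarantees

Section 3.1 establishes validity and Section 3.2 establishes power. Section 3.3 treats linear models, Section 3.4 gives the lower bound, and Section 3.5 relaxes the noise assumption.

### 3.1 Error Control for Every Design and Every Learner

**Theorem 1 (Finite-sample validity).** *Fix any design matrix, learner, probe spaces and $\rho>0$. Under Assumption 1,*
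$$
\mathbb P(\hat S\not\subseteq S)\le\alpha+\delta,\qquad 
\mathbb E\,\frac{|\hat S_{\rm BY}\setminus S|}{|\hat S_{\rm BY}|\vee1}\le\alpha+\delta .
$$
*Moreover, there is a set of signals $\mathcal E$ of probability at most $\sqrt\delta$ such that, for every fixed signal outside it, both error rates are at most $\alpha+\sqrt\delta$.*

The design may have collinear columns, dependent rows, and far more columns than rows. The signal may contain interactions of any order and effects too weak to detect. The learner may be unstable or inconsistent.

### 3.2 Oracle Power from Consistent Prediction

For power, a feature needs some variation that the other features do not explain.

**Assumption 2 (Residual variation).** The rows $X_i$ are i.i.d., and $f_j\in\mathcal W_j$ for $j\in S$. There is $\kappa\ge1$ such that, for each $j$, every nonzero $w\in\mathcal W_j$ satisfies $\Delta(w)>0$ and
$$
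\mathbb E\exp\frac{w(X)^2}{\kappa\Delta(w)}\le2,\qquad 
\mathbb E\Big[\exp\frac{\zeta_w^2}{\kappa\Delta(w)}\ \Big|\ X^{(\setminus j)}\Big]\le2 .
$$

For centered Gaussian features and linear probes, this asks only that the variance inflation factors be bounded. It imposes no sparsity or smoothness on $\mathbb E[X^{(j)}\mid X^{(\setminus j)}]$, which may be impossible to estimate.

**Theorem 2 (Finite-sample power).** *Suppose Assumptions 1 and 2 hold, and let $0<\epsilon\le1/2$. There is $C=C(d,\kappa,\epsilon)$ such that the following holds whenever $C\log K/N_0\le\rho^2\le1/C$. With probability at least $1-\delta-CM\exp(-N_0/C)$, every $j\in S$ has $d_j=d$ and*
$$
T_j\ \ge\ (1-\epsilon)\sqrt{N_0\Delta_j}+\sigma\xi_j-2\rho\big(\hat E+\|e_j\|\big). \tag{3}
$$
*Each $\xi_j$ is standard normal conditionally on everything except the held-out noise.*

The first two terms of (3) match the oracle statistic. Suppose the learner has mean squared error $\eta$. Without adjustment, its error can shift a test statistic by $\sqrt{\eta N}$. The last term of (3) is only of order $\sqrt{\eta\log K}$. This is negligible against the selection threshold as soon as $\eta\to0$.

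**Assumption 3 (Consistent prediction on padded responses).** We have $\|e_{0,1}\|=o_P(\sqrt N)$ and $\max_{j\in S}(\|e_j\|-\kappa\|f_j\|)_+=o_P(\sqrt N)$.

No rate is required. The term $\kappa\|f_j\|$ lets a refitted model replace part of the omitted effect by correlated features.

**Corollary 1 (Selection at the oracle threshold).** *Fix $\alpha,\delta,\epsilon\in(0,1)$ and $d,\kappa,\sigma$. Let $M\to\infty$ with $N\le M$, $\log M=o(N)$ and $n=o(N)$. Take $\rho^2=C(d,\kappa,\epsilon/4)\log K/N_0$. Under Assumptions 1–3, with probability at least $1-\alpha-\delta-o(1)$,*
$$
\{j\in S:\ j\text{ satisfies (1)}\}\ \subseteq\ \hat S\ \subseteq\ S .
$$

Recovery is thus exact when every signal satisfies (1), and weaker signals do not cause false discoveries. The selected features can have importance of order $\log M/N$, far below the learner's own error.

### 3.3 Linear Models at Nearly Linear Sparsity

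We now remove the assumption on the learner and the need to specify types. Consider
$$
f(x)=\sum_{i=1}^s a_i\exp(g_i/\log M)\,x^{(k_i)}, \tag{4}
$$
where the $k_i$ are uniform on $[M]$, the $g_i$ are standard normal, and all are independent. The number $s$ and the values $a_i$ are unknown and arbitrary, subject to
$$
|a_i|\ge1/M,\qquad \sum_i|a_i|\le r:=\sqrt N/\log^5M .
$$

**Theorem 3 (End-to-end guarantee).** *Consider model (4) with $N\le M$, $\log M=o(N)$ and $M\to\infty$. Fix $\alpha,\delta,\epsilon,\kappa,\sigma,\bar\sigma$. There is an instance of Algorithm 1, not depending on $s$, the $a_i$, $\sigma$ or the feature distribution, that runs in expected polynomial time and satisfies the following.*

1. ***(Error control)*** *For every design matrix, the FWER of $\hat S$ and the FDR of $\hat S_{\rm BY}$ are at most $\alpha+\delta+O(M^{-2})$.*
2. ***(Oracle power)*** *If Assumption 2 holds for linear probes and $\mathbb E\exp\{(X^{(j)})^2/\kappa\}\le2$ for all $j$, then the conclusion of Corollary 1 holds.*

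Up to logarithms, $\sqrt N$ is the largest $\ell_1$ radius at which consistent high-dimensional prediction is possible (Raskutti et al., 2011). For generic signals, efficient selection with error control is therefore possible over essentially the same range as prediction.

### 3.4 The Price of a Small Exceptional Set

With $\rho^2$ of order $\log K/N$, the loss in (3) grows like $\sqrt{\eta\log(1/\delta)}$ as $\delta\to0$. Every method that is valid for all designs incurs a loss of this form.

**Theorem 4 (Lower bound).** *Let $M\ge4N+1$ and $f_0(x)=\sum_{k\ge2}\beta_kx^{(k)}$, with $\beta_k$ i.i.d. $\mathcal N(0,\eta/(M-1))$. Suppose a selection rule has the following property: for every design, the set of $\beta$ at which it selects feature 1 with probability above $\alpha$, when $f=f_0$, has measure at most $\delta$.*

*If the design has i.i.d. standard normal entries and $f=f_0+bx^{(1)}$ with*
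$$
N\Delta_1=Nb^2\le\frac{\eta\log(1/\delta)}{128},
$$
*then the rule selects feature 1 with probability at most $\alpha+\delta^{1/4}+2\exp(-N/8)$.*

Here $\eta$ is the expected squared error from leaving $f_0$ unfitted. Letting $\delta\to0$ shows that a rule valid for all designs and all signals has essentially no power.

### 3.5 Beyond Gaussian Noise

Validity extends to unknown heteroskedastic noise and to discrete responses. Suppose that, given the design and $\mathcal E$, the errors are independent with mean zero and $|\varepsilon_i|\le\bar\sigma$. Choose $B>\bar\sigma$ and change Algorithm 1 in three ways.

- Set $v=0$ in all synthetic responses.
- Before each fit, clip every training response to $[-B,B]$. Replace it by an independent variable in $\{-B,B\}$ whose mean is the clipped value.
- Use $p_j=\exp\{-\tfrac12(T_j/\bar\sigma-\sqrt d)_+^2\}$.

**Proposition 1.** *Theorem 1 holds for this variant with $\delta$ replaced by $\delta+3\delta_B$, where $\delta_B=\mathbb P(\max_{i\le n}|f_{\mathcal G}(X_i)|>B-\bar\sigma)$.*

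The quantity $\delta_B$ involves only synthetic effects, so the analyst can control it.

### 3.6 Proof Sketch

**Making the errors simulable.** Geometric and exponential laws are memoryless. Adding the real response to a synthetic one therefore has the same effect as conditioning the synthetic response on an event of constant probability. Any event that is rare for simulated errors is then rare for real errors.

**Removing the bias.** Each update raises $\dim V_j$, so at most $N_0$ simulations can cause an update. At a random stopping index, a fresh error is unlikely to cause one. This means that the error is nearly orthogonal to $U_j$.

**Preserving the signal.** Given the other features, the simulated errors are independent of the held-out values of feature $j$. Hence no set of $cN/\log K$ of them can absorb much of $\zeta_w$. Each update shrinks a Gram determinant by a factor $1-\rho^2$, so the updates must stop before that many controls are chosen.

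## 4 Discussion

For generic signals, consistent black-box prediction is enough for feature selection with finite-sample error control and oracle power. The feature distribution is never estimated.

The results have limits. Validity holds outside a small set of signals, as Theorem 4 shows it must. Beyond model (4), the analyst has to supply the types, and consistency is required on the padded problem, which has more effects than the original one. The sharp threshold is proved for Gaussian noise and probes of fixed dimension. Finally, the number of fits is polynomial but large, and we have not evaluated the method empirically. Reducing this cost and learning the types from data are natural next steps.

## References

Athey, S., Imbens, G. W., and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *JRSS B*, 80.

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 43.

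Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.*, 29.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.*, 46.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 45.

Candès, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *JRSS B*, 80.

Chandrasekaran, G., Meka, R., and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.

Cheng, Y. and Zheng, L. (2026). LOCO-AdaMP: built-in LOCO inference for adaptive minipatch ensembles with enhanced prediction. arXiv:2609.36396.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 1.

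Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.

Gan, L., Zheng, L., and Allen, G. I. (2026). LOCO feature importance inference without data splitting via minipatch ensembles. Preprint.

Helmbold, D. P. and Warmuth, M. K. (1995). On weak learning. *J. Comput. System Sci.*, 50.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.*, 49.

Hsu, D., Kakade, S. M., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 17.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*, 15.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.*, 46.

Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.*, 132.

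Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 28.

Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J., and Wasserman, L. (2018). Distribution-free predictive inference for regression. *JASA*, 113.

Liu, M., Katsevich, E., Janson, L., and Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. *Biometrika*, 109.

Liu, X. and Zheng, L. (2026). Model-agnostic feature selection via LOCO-guided adaptive minipatch sampling. arXiv:2609.24126.

Loh, P.-R., et al. (2015). Efficient Bayesian mixed-model analysis increases association power in large cohorts. *Nature Genetics*, 47.

Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, 57.

Shah, R. D. and Bühlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models. *JRSS B*, 80.

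Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48.

## Appendix A. Additional Related Work

**Selection with error control.** Fixed-X knockoffs need $N\ge M$ (Barber and Candès, 2015). Model-X knockoffs and the distilled conditional randomization test need the feature distribution, but no model for the response (Candès et al., 2018; Liu et al., 2022). Our assumptions are complementary to theirs. The generalised covariance measure needs no exact model, but requires the product of two mean squared errors to be $o(1/N)$ (Shah and Peters, 2020). The LOCO intervals of Lei et al. (2018), Gan et al. (2026) and Cheng and Zheng (2026) concern the importance of a feature to a fitted predictor, rather than its membership in $S$.

**Debiasing and balancing.** Choosing a test direction nearly orthogonal to the possible estimation errors is the idea behind Javanmard and Montanari (2014), Athey et al. (2018) and Hirshberg and Wager (2021). These are the closest precursors of step 2. They protect against every error in a prescribed class, while we protect against the errors that the learner makes in simulation. Shah and Bühlmann (2018) calibrate tests by simulating Lasso residuals from an estimated model.

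**Random signals.** Linear mixed models use random coefficients to justify linear test statistics, which treat the other effects as noise. Loh et al. (2015) gain power by subtracting a nonlinear predictor and calibrate the result empirically. Chandrasekaran et al. (2025) use random supports to obtain efficient prediction under arbitrary designs, without addressing inference.

**Tools.** Hiding counts with geometric noise is a device from differential privacy (Dwork et al., 2006). Stopping at a random index is the online-to-batch argument of Helmbold and Warmuth (1995).

## Appendix B. Proofs of Theorem 1 and Its Auxiliary Lemmas

The design is fixed throughout this section. Let $\mathcal F$ be the $\sigma$-field generated by everything except the held-out noise, and define
$$
\Omega=\big\{\|e_0\|\le\hat E\big\}\cap\big\{\|P_{U_j}e_j\|\le\rho\|e_j\|\text{ for all }j\in[M]\big\}\in\mathcal F .
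$$

**Lemma 1 (Padding).** *For every measurable set $\mathcal A$,*
$$\mathbb P\big((e_0,\dots,e_M)\in\mathcal A\big)\le7.5\ \mathbb P\big((e_{0,1},\dots,e_{M,1})\in\mathcal A\big).$$

**Lemma 2 (Fresh errors).** *If $e'$ has the law of $e_{j,1}$ and is independent of steps 1 and 2, then $\mathbb P(\|P_{U_j}e'\|>\rho\|e'\|)\le N_0/K$.*

*Proof of Theorem 1.* A fresh simulated error has norm above $\hat E$ with probability at most $1/(K_0+1)$, by exchangeability. The real errors are independent of steps 1 and 2, so Lemma 1 applies conditionally on those steps. Together with Lemma 2, it gives
$$
\mathbb P(\Omega^c)\le7.5\Big(\frac1{K_0+1}+\frac{MN_0}K\Big)\le\delta. \tag{5}
$$

Let $j\notin S$, so that $f_j=0$, and suppose $d_j\ge1$. By (2), $R_j-R_0=e_j-e_0$. On $\Omega$ we therefore have $\|e_j\|\le\hat E+\|R_j-R_0\|$, and
$$
T_j\le\|P_{U_j}\varepsilon\|+\|P_{U_j}e_j\|-\rho\|e_j\|\le\|P_{U_j}\varepsilon\|.
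$$
Given $\mathcal F$, the variable $\|P_{U_j}\varepsilon\|^2/\sigma^2$ is $\chi^2_{d_j}$. It is independent of $\|P_{U_j}^\perp R_0\|^2/\sigma^2$, which is noncentral $\chi^2_{N_0-d_j}$ and so stochastically dominates the central law. Hence, on $\Omega$, we have $\mathbb P(p_j\le t\mid\mathcal F)\le t$ for all $t\in[0,1]$. This bound is trivial when $d_j=0$.

The Bonferroni and Benjamini–Yekutieli procedures control their error rates at level $\alpha$ for valid p-values with arbitrary dependence (Benjamini and Yekutieli, 2001). Both conditional error rates are thus at most $\alpha$ on $\Omega$, and (5) proves the first claim.

For the second claim, take the exceptional set $\{\mathcal E:\mathbb P(\Omega^c\mid\mathcal E)>\sqrt\delta\}$. By (5) and Markov's inequality, it has probability at most $\sqrt\delta$. ∎

*Proof of Lemma 1.* Given $(t_1,\dots,t_D,v)$, a simulated run has $t_l$ independent effects of type $l$ and Gaussian training noise of variance $v$. The run in step 3 has the same description with parameters $(s_1+t_1,\dots,s_D+t_D,\sigma^2+v)$. In both runs, the errors are the same function of the combined multiset of effects, the combined training noise and the learner's randomness. It therefore suffices to compare the laws of the parameters.

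We have
$$\mathbb P(s_l+t_l=k)=\exp(s_l/\lambda_l)\,\mathbb P(t_l=k)\,\mathbb I(k\ge s_l).$$
Similarly, the density of $\sigma^2+v$ is at most $\exp(\sigma^2/\bar\sigma^2)$ times that of $v$. The joint density ratio is at most $\exp(\sum_ls_l/\lambda_l+\sigma^2/\bar\sigma^2)\le\exp(2)<7.5$. ∎

*Proof of Lemma 2.* Continue step 2 through all $K$ simulations, and let $u_k$ be the probability of an update at index $k$. An update requires $P_{U_j}e_{j,k}\ne0$. Since $U_j\perp V_j$, each update raises $\dim V_j$ by one, so $\sum_ku_k\le N_0$. The simulations are i.i.d., so the probability in the lemma, given $K'=k$, equals $u_{k+1}$. Averaging over $K'$ proves the bound. ∎

*Proof of Proposition 1.* As in Lemma 1, the law of the combined multiset of effects is at most $\exp(1)$ times that of $\mathcal G$. Hence $\max_{i\le n}|f(X_i)+f_{\mathcal G}(X_i)|\le B-\bar\sigma$ except with probability $3\delta_B$.

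On this event no clipping occurs. Given the effects, the training labels are independent, take values in $\{-B,B\}$, and have means $f(X_i)+f_{\mathcal G}(X_i)$. These means determine their law, which is the same as in a simulation with the combined effects. Lemma 1 thus holds on this event, and $\mathbb P(\Omega^c)\le\delta+3\delta_B$.

On $\Omega$, null features still satisfy $T_j\le\|P_{U_j}\varepsilon\|$. For a projection $P$ of rank at most $d$ and a $\bar\sigma$-sub-Gaussian vector $\varepsilon$, Hsu et al. (2012) give
$$\mathbb P\{\|P\varepsilon\|>\bar\sigma(\sqrt d+\sqrt{2x})\}\le\exp(-x).$$
The p-values are therefore conditionally valid on $\Omega$, and the rest of the proof of Theorem 1 applies. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

Constants in this section depend only on $d,\kappa,\epsilon$.

**Lemma 3 (Few controls preserve the probe).** *Under Assumption 2, there are $c_1,C_1>0$ such that the following holds for each $j$, with $m=\lfloor c_1N_0/\log K\rfloor$. With probability at least $1-C_1\exp(-c_1N_0)$,*
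$$
(1-\epsilon)N_0\Delta(w)\le\|P_V^\perp w\|^2\le\|w\|^2\le C_1N_0\Delta(w) \tag{6}
$$
*for all $w\in\mathcal W_j$ and all $V$ spanned by at most $m$ of the vectors $e_{j,1},\dots,e_{j,K}$.*

*Proof of Theorem 2.* We work on $\Omega$ and on the event of Lemma 3 for all $j$. By (5), their intersection has the stated probability.

**Bounding the number of controls.** Choose a basis $w_1,\dots,w_d$ of $\mathcal W_j$ that is orthonormal for the quadratic form $\Delta$. Let $G(V)$ be the Gram matrix of $P_V^\perp w_1,\dots,P_V^\perp w_d$. While at most $m$ updates have occurred, (6) places its eigenvalues in $[N_0/2,C_1N_0]$.

Consider an update of $V$ by an error $e$. Write $U=P_V^\perp\mathcal W_j$ and $\hat e=P_V^\perp e/\|P_V^\perp e\|$. The matrix determinant lemma gives
$$
\frac{\det G(V+\mathrm{span}(e))}{\det G(V)}=1-\|P_U\hat e\|^2=1-\frac{\|P_Ue\|^2}{\|P_V^\perp e\|^2}<1-\rho^2 .
$$
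If $m$ updates occurred, we would have $(N_0/2)^d\le(C_1N_0)^d\exp(-m\rho^2)$, that is, $m\rho^2\le d\log(2C_1)$.

The conditions on $\rho$ imply $N_0/\log K\ge C^2$. For large $C$, this gives $m\ge c_1N_0/(2\log K)$, and so $m\rho^2\ge c_1C/2>d\log(2C_1)$. Hence there are fewer than $m$ updates. It follows that (6) holds for the final $V_j$, and $d_j=d$.

**Bounding the statistic.** The function $f-f_j$ does not involve feature $j$, so $\Delta(f_j)=\Delta_j$. Let $u\in U_j$ be the unit vector in the direction of $P_{V_j}^\perp f_j$, or any unit vector in $U_j$ if this projection vanishes. Set $\xi_j=\langle u,\varepsilon\rangle/\sigma$, which is standard normal given $\mathcal F$. By (2), on $\Omega$,
$$
\|P_{U_j}R_j\|\ge\langle u,R_j\rangle\ge\|P_{V_j}^\perp f_j\|-\rho\|e_j\|+\sigma\xi_j ,
$$
and $\|R_j-R_0\|\le\|f_j\|+\|e_j\|+\hat E$. Combining these bounds with (6),
$$
T_j\ge\big(\sqrt{1-\epsilon}-\rho\sqrt{C_1}\big)\sqrt{N_0\Delta_j}+\sigma\xi_j-2\rho(\hat E+\|e_j\|).
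$$
Since $\rho^2\le1/C$, the first factor is at least $1-\epsilon$ for large $C$. ∎

*Proof of Corollary 1.* Apply Theorem 2 with $\epsilon/4$. We have $\log K=O(\log M)$, so $\rho\to0$. Since $K_0$ is fixed, Assumption 3 gives $\hat E=o_P(\sqrt N)$. By Assumption 3 and (6), uniformly over $j\in S$,
$$
\rho(\hat E+\|e_j\|)\le o(1)\sqrt{N\Delta_j}+o_P(\sqrt{\log M}).
$$
A Gaussian union bound gives $\min_{j\in S}\xi_j\ge-\sqrt{2\log|S|}-\sqrt{2\log\log M}$ with probability at least $1-1/\log M$. Also $(1-\epsilon/4)(1+\epsilon)\ge1+\epsilon/2$ and $N_0/N\to1$. Thus on $\Omega$, outside an event of probability $o(1)$, every $j\in S$ satisfying (1) has
$$
T_j\ge(1+\epsilon/4)\,\sigma\sqrt{2\log M}.
$$

On $\Omega$ we also have $\hat\sigma_j\le(\hat E+\|\varepsilon\|)/\sqrt{N_0-d}=(1+o_P(1))\sigma$. By Laurent and Massart (2000), the events $\chi_k^2\ge k+2\sqrt{kx}+2x$ and $\chi_k^2\le k-2\sqrt{kx}$ each have probability at most $\exp(-x)$. Taking $x=\log(2M/\alpha)$ shows that the upper $\alpha/M$ quantile of $d\,F_{d,N_0-d}$ is at most $(2+o(1))\log M$. All these features are therefore selected.

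The proof of Theorem 1 gives $\mathbb P(\Omega\cap\{\hat S\not\subseteq S\})\le\alpha$, and (5) completes the argument. ∎

*Proof of Lemma 3.* Use the basis $w_1,\dots,w_d$ above. Let $\zeta_a$ be the vector of held-out values of $\zeta_{w_a}$. Assumption 2 gives $\mathbb Ew_a^2\le\kappa$, and makes $w_a^2$ and $\zeta_{w_a}\zeta_{w_b}$ sub-exponential. By Bernstein's inequality, with probability at least $1-C'\exp(-c'N_0)$,
$$
|\langle\zeta_a,\zeta_b\rangle-N_0\mathbb I(a=b)|\le\frac{\epsilon N_0}{2d},\qquad\|w_a\|^2\le2\kappa N_0\qquad\text{for all }a,b.
$$
Consequently, for all $w\in\mathcal W_j$,
$$
\|\zeta_w\|^2\ge(1-\epsilon/2)N_0\Delta(w),\qquad\|w\|^2\le2d\kappa N_0\Delta(w). \tag{7}
$$

Now condition on the training features, the randomness of step 1, and the held-out values of $X^{(\setminus j)}$. This fixes every $e_{j,k}$, and it fixes the conditional mean vectors $w_a-\zeta_a$. The entries of each $\zeta_a$ remain independent, centered and sub-Gaussian.

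For a span $V$ of at most $m$ of the errors, let $V'=V+\mathrm{span}\{w_a-\zeta_a:a\le d\}$. The unit sphere of $V'$ has a $1/2$-net of size at most $5^{m+d}$. The sub-Gaussian tail bound on this net gives
$$
\mathbb P\Big(\|P_{V'}\zeta_a\|^2>\frac{\epsilon N_0}{2d}\Big)\le2\cdot5^{m+d}\exp(-c''N_0).
$$
There are at most $(K+1)^m$ choices of $V$, and $\{5(K+1)\}^m\le K^{2m}\le\exp(2c_1N_0)$. Take $c_1\le\min(c',c''/4)$. A union bound shows that, except with probability $2d\,5^d\exp(-c_1N_0)$, we have $\|P_{V'}\zeta_a\|^2\le\epsilon N_0/(2d)$ for all $a$ and all $V$.

The Cauchy–Schwarz inequality then gives $\|P_{V'}\zeta_w\|^2\le\epsilon N_0\Delta(w)/2$ for every $w\in\mathcal W_j$. Finally,
$$
\|P_V^\perp w\|^2\ge\|P_{V'}^\perp w\|^2=\|\zeta_w\|^2-\|P_{V'}\zeta_w\|^2,
$$
and (6) follows from (7). ∎

## Appendix D. Proof of Theorem 3

**Step 1: A universal list of types.** Let $\tau=1/\log M$ and $h=\log^{-3/2}M$. Use one type for each sign and each integer $l$ with $c_l:=\exp(lh)\in[1/(3M),3r]$. This type places the coefficient $\pm c_l\exp(\tau g/\sqrt2)$, with $g$ standard normal, at a uniform position. Its budget is $3r/c_l$. There are $D=O(\log^{5/2}M)$ types. A synthetic response has at most $9rMD$ effects on average, so it can be sampled in expected polynomial time.

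Let $\phi_u$ be the $\mathcal N(0,u)$ density, and put $z_i=\log|a_i|$. Draw $l_i\in\mathbb Z$ with probability proportional to $\phi_{\tau^2/2}(l_ih-z_i)$. Completing the square shows that $l_ih+\tau g/\sqrt2$ has density
$$
y\mapsto\phi_{\tau^2}(y-z_i)\,\frac{h\sum_l\phi_{\tau^2/4}(lh-(z_i+y)/2)}{h\sum_l\phi_{\tau^2/2}(lh-z_i)} .
$$
For $u\ge\tau^2/4$, Poisson summation gives, uniformly in $z$,
$$
\Big|h\sum_l\phi_u(lh-z)-1\Big|\le2\sum_{k\ge1}\exp(-2\pi^2k^2u/h^2)=O(M^{-4}).
$$
The density above is therefore within $O(M^{-4})$ in total variation of $\mathcal N(z_i,\tau^2)$, the law of the log-magnitude in (4). Also $\mathbb P(|l_ih-z_i|>1)=O(M^{-4})$, since $\tau=1/\log M$.

If $|l_ih-z_i|\le1$ for all $i$, then every $l_i$ is in our list, and
$$\sum_i\frac{c_{l_i}}{3r}\le\sum_i\frac{|a_i|}{r}\le1.$$
Since $s\le rM\le M^{3/2}$, model (4) is within $O(M^{-2})$ in total variation of a mixture of models satisfying Assumption 1. Theorem 1 now gives the first claim for any learner.

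**Step 2: A consistent learner.** Take $n=\lceil N/\log M\rceil$ and $\bar r=r\log^3M$, and choose $\rho$ as in Corollary 1. In a simulated run, the coefficient vector $\theta$ satisfies $\mathbb E\|\theta\|_1\le4rD=o(\bar r)$. Thus $\|\theta\|_1\le\bar r$ with probability tending to one. Condition on such a $\theta$ and on the noise variance $v$.

We use the exponentiated gradient method of Kivinen and Warmuth (1997). Let $\omega_1$ be the uniform probability vector on $2M$ coordinates, and split each $\omega_i$ into halves $(\omega_i^+,\omega_i^-)$. On training row $i$ with response $y_i$, set
$$
\theta_i=\bar r(\omega_i^+-\omega_i^-),\qquad \nabla_i=(\theta_i^\top X_i-y_i)X_i,\qquad \omega_{i+1}^{\pm}\propto\omega_i^{\pm}\exp(\mp\gamma\nabla_i).
$$
Here $\gamma=n^{-1/2}$, and the update is coordinatewise with a common normalization. With $\hat\theta=n^{-1}\sum_i\theta_i$, the learner returns $\mu(x)=\hat\theta^\top x$ and $\mu_{\setminus j}(x)=\mu(x)-\hat\theta_jx^{(j)}$.

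The standard regret bound for exponential weights states that
$$
\sum_{i\le n}\nabla_i^\top(\theta_i-\theta)\le\frac{\bar r\log(2M)}\gamma+\frac{\bar r\gamma}2\sum_{i\le n}\|\nabla_i\|_\infty^2. \tag{8}
$$
Let $\mathcal R(\theta')=\mathbb E_X\{(\theta'-\theta)^\top X\}^2$. Given the earlier rows, the $i$th term on the left has mean $\mathcal R(\theta_i)$.

Let $L=C_2\log M$, with $C_2$ large depending on $\kappa$. The sub-Gaussian condition and $\bar r^2\le M$ give
$$\mathbb E\|X\|_\infty^2\le L,\qquad 4\bar r^2\,\mathbb E\big[\|X\|_\infty^4\mathbb I(\|X\|_\infty^2>L)\big]\le1.$$
Splitting on whether $\|X_i\|_\infty^2\le L$, we find that the conditional mean of $\|\nabla_i\|_\infty^2$ is at most $L\mathcal R(\theta_i)+1+Lv$.

We have $\bar r\gamma\le\log^{-3/2}M$, so $\bar r\gamma L\le1$ for large $M$. Taking expectations in (8) and using convexity,
$$
\mathbb E\mathcal R(\hat\theta)\le\frac{\bar r}{\sqrt n}\big\{2\log(2M)+1+Lv\big\}=O\Big(\frac{1+v}{\sqrt{\log M}}\Big).
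$$
Since $v=O_P(1)$, this gives $\mathcal R(\hat\theta)=o_P(1)$. Markov's inequality on the held-out rows then gives $\|e_{0,1}\|=o_P(\sqrt N)$.

**Step 3: Uniform control of the LOCO errors.** We have $e_{j,1}=e_{0,1}-(\theta_j-\hat\theta_j)x^{(j)}$. Taking conditional variances given $X^{(\setminus j)}$ shows that $(\theta_j-\hat\theta_j)^2\Delta(x^{(j)})\le\mathcal R(\hat\theta)$. By (6), with probability tending to one,
$$
\max_j\|e_{j,1}\|\le\|e_{0,1}\|+\sqrt{C_1N_0\mathcal R(\hat\theta)}=o_P(\sqrt N).
$$
Lemma 1 transfers this bound to the real run, uniformly over all counts allowed by Assumption 1. Hence Assumption 3 holds, and Corollary 1 together with Step 1 proves the second claim. ∎

## Appendix E. Proof of Theorem 4

In this section, vectors are indexed by all $N$ rows. Let $x_1$ be the first column of the design, and let $\mathbf A$ contain the others. Davidson and Szarek (2001) show that the smallest singular value of $\mathbf A$ is at least $\sqrt{M-1}-\sqrt N-t$ with probability at least $1-\exp(-t^2/2)$. Take $t=\sqrt{M-1}/4$, and note that $\|x_1\|\le2\sqrt N$ except with probability $\exp(-N/2)$. Then, with probability at least $1-2\exp(-N/8)$, there is a vector $u$ with
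$$
\mathbf Au=x_1,\qquad\|u\|^2\le\frac{64N}{M-1}.
$$

Fix such a design, and let $\mathcal B$ be its exceptional set of coefficient vectors. Since $\mathbf A\beta+bx_1=\mathbf A(\beta+bu)$, the data have the same law as under a model in which feature 1 is null and the other coefficients are $\beta+bu$.

The likelihood ratio of $\beta+bu$ with respect to $\beta$ has second moment
$$
\exp\{b^2\|u\|^2(M-1)/\eta\}\le\exp(64Nb^2/\eta)\le\delta^{-1/2}.
$$
The Cauchy–Schwarz inequality gives $\mathbb P(\beta+bu\in\mathcal B)\le(\delta\cdot\delta^{-1/2})^{1/2}=\delta^{1/4}$. When $\beta+bu\notin\mathcal B$, the rule selects feature 1 with probability at most $\alpha$. Adding the three probabilities proves the theorem. ∎
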